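# Profiled Transfer Learning over Many Generations: Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approximate-linear model of Lin, Zhao, Wang and Wang (2024), a target coefficient vector is a linear combination of source vectors plus a sparse residual, and each source can be estimated by itself. We study what happens when the sources are also small and arise from earlier sources in the same way, for $D$ generations. Each task has $n$ observations, an $s$-sparse residual, and weights of $\ell_1$ norm at most $L$ on a few unknown earlier tasks. With known covariate covariances, we determine the minimax risk for an individual target up to constants. It is $s\log p/n$ times $1$, $\log(eD)$ or $L^D$, according as $L<1$, $L=1$ or $L>1$. Transfer with total weight one can therefore be repeated at only a logarithmic cost, even after the parameters have become fully dense. With unknown covariances, the cost for $L\le1$ is subpolynomial in the number of tasks. At $L=1$ there is also a computational barrier. A polynomial-time estimator pays the factor $D$, which is optimal up to logarithms under the planted clique conjecture. The barrier disappears when the weights are known.

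## 1. INTRODUCTION

Regression problems with many covariates and few observations often come in families. A risk score is adapted from one hospital to the next. A predictor for an admixed population is assembled from predictors for its ancestral populations. A pretrained model is fine-tuned, merged with other fine-tuned models, and fine-tuned again. In each case a small dataset is made useful by its relation to earlier ones.

Transfer learning theory makes this relation precise in several ways. Bastani (2021) and Li et al. (2022) require the target parameter to be close to the source parameters, and Chakraborty and Maity (2026) study the cost of not knowing how close. Tripuraneni et al. (2021) place all parameters in a low-dimensional subspace. Lin et al. (2024) introduce the more flexible *approximate-linear* assumption $\beta=\sum_k w_k\beta^{(k)}+\delta$ with $\delta$ sparse. Their profiled transfer learning (PTL) estimator first fits the weights and then fits $\delta$ to what remains.

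These results describe a single act of transfer. In particular, the theory of PTL assumes that every source parameter is sparse and is estimated accurately from its own data. A source that was itself produced by transfer need have neither property. This raises a basic question about the approximate-linear assumption: can it be used repeatedly? Iterating a one-step bound loses a constant factor in each generation, so the resulting guarantee deteriorates exponentially.

Error accumulation has been studied in neighboring models. In gradual domain adaptation, the exponential bound of Kumar et al. (2020) was improved to a linear one by Wang et al. (2022). Balcan et al. (2015) and Cao et al. (2022) treat sequences of tasks that share a low-dimensional representation. Closest to our setting are Richards et al. (2021), who assume sparse differences along the edges of a known graph, and Campagne et al. (2026), who pass estimates down a tree and bound the error by contributions along the path. We know of no earlier minimax result for repeated approximate-linear transfer.

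In this paper we consider $T$ tasks, each approximate-linear in at most $K$ earlier tasks. Neither these tasks nor their weights are known. We impose no identification condition, and the sources may be arbitrarily collinear. Let $L$ bound the $\ell_1$ norm of the weights and let $D$ be the number of generations. For fixed $L$ and fixed $K>L$, under the conditions of Section 3, the best risk for an individual target is $s\log p/n$ times the following factor.

| | $L<1$ | $L=1$ | $L>1$ |
|---|---|---|---|
| All estimators | $1$ | $\log(eD)$ | $L^D$ |
| Polynomial time, weights known | $1$ | $\log(eD)$ | $L^D$ |
| Polynomial time, weights unknown | $1$ | $D$ | $L^D$ |

The entry $D$ is sharp up to logarithms under the planted clique conjecture. All other entries are unconditional and sharp up to constants. For $L>1$, an error that is simply passed on can grow by $L^{2D}$ in squared norm, and the minimax factor is the square root of this.

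The main idea is to replace the target by averages over more and more of its ancestors. Consecutive averages differ by a vector whose sparsity grows at the same speed as the sample size available to estimate it. We construct the averages with a version of the divisible sandpile of Levine and Peres (2009). On a known chain with unit weights, this resembles Haar thresholding (Donoho and Johnstone, 1994). We also use $Q$-aggregation (Dai et al., 2012), atomic norm denoising (Bhaskar et al., 2013), and the idea of enlarging a dictionary to obtain short representations (Kelner et al., 2023). The hardness proof follows the approach of Berthet and Rigollet (2013) and Ma and Wu (2015).

Section 2 describes the model and the estimators. Section 3 gives the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. The $j$th basis vector is $\mathbf 1_j$, and the indicator vector of a set $S$ is $\mathbf 1_S$. Coordinatewise soft thresholding at level $\lambda$ is $S_\lambda$, and $\Pi$ is projection onto the unit ball. The vector $\mathrm{tail}(v)$ is $v$ with its $s$ largest entries in absolute value set to zero. Constants, including those hidden in $\lesssim$, depend only on $C_0$ in Condition (C1) unless stated otherwise. Running times refer to real arithmetic, with convex quadratic programming counted as polynomial time.

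## 2. PROFILED TRANSFER LEARNING OVER MANY GENERATIONS

### 2.1. Target and Source Models

For each task $t=1,\dots,T$ we observe
$$Y_{ti}=X_{ti}^\top\beta_t+\varepsilon_{ti},\qquad i=1,\dots,n,$$
where $X_{ti}\in\mathbb R^p$ has mean zero and covariance $\Sigma_t$. All observations are independent. Every task may be a target, and also a source for later tasks:
$$\beta_t=\sum_{k<t}w_{tk}\beta_k+\delta_t. \tag{2.1}$$
The tasks $k$ with $w_{tk}\ne0$ are the *parents* of $t$. A task without parents has depth one. Any other task has depth one more than the largest depth of its parents. Write $B=(\beta_1,\dots,\beta_T)$. We consider the parameter space
$$\Theta=\big\{B:\ (2.1)\text{ holds with }\|w_t\|_0\le K,\ \|w_t\|_1\le L,\ \|\delta_t\|_0\le s,\ \|\beta_t\|\le1,\ \mathrm{depth}(t)\le D\text{ for all }t\big\},$$
where $n,p,T\ge2$, $1\le K,D\le T$, $1\le s\le p$ and $0<L\le n$. Define
$$\ell=\log(npT),\qquad r=\frac{(K+s)\ell}{n},\qquad \Gamma=1+L+\dots+L^{D-1}.$$
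The quantity $r$ is the cost of learning one task when all earlier parameters are known exactly.

The case $L=1$ covers sparse modification of one parent, or of a convex combination of parents. For example, each task may copy its predecessor and overwrite $s$ coordinates with $\pm p^{-1/2}$. After about $p/s$ generations the parameters can be fully dense, and together they can span $\mathbb R^p$.

### 2.2. The Sequential Estimator

The score $U_{ti}=\Sigma_t^{-1}X_{ti}Y_{ti}$ has mean $\beta_t$. We call $Z=\sum a_{ti}U_{ti}$ an *$N$-sketch* of $\theta=EZ$ if the coefficients are nonrandom, $\sum|a_{ti}|\le1$ and $\max|a_{ti}|\le1/N$. Both estimators are built from two operations on sketches. Below, $C_1$ is the constant in (B.1).

**Profiling.** Given a finite set $\mathcal C\subset\mathbb R^p$ and two $N$-sketches $Z,Z'$, put
$$b_c=c+S_\lambda(Z-c),\qquad \lambda=C_1(5\ell/N)^{1/2}.$$
For a probability vector $\pi$ on $\mathcal C$, let $b_\pi=\sum_c\pi_cb_c$. Define $\mathrm{Profile}(\mathcal C;Z,Z')=b_{\hat\pi}$, where $\hat\pi$ minimizes
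$$Q(\pi)=\|Z'-b_\pi\|^2+\sum_c\pi_c\|Z'-b_c\|^2 .$$

**Correcting.** A *dictionary* $\mathcal A$ consists of the vectors $\sqrt s\,\mathbf 1_j$, $j\le p$, and finitely many unit vectors. It defines the norm $\|v\|_{\mathcal A}=\min\{\sum_a|x_a|:v=\sum_{a\in\mathcal A}x_aa\}$. Given $b\in\mathbb R^p$ and an $N$-sketch $Z$, define
$$\mathrm{Correct}(b;Z)=b+\arg\min_g\Big\{\tfrac12\|Z-b-g\|^2+\tau\|g\|_{\mathcal A}\Big\},\qquad \tau=3C_1\{(K+s)\ell/N\}^{1/2}.$$

Profiling learns the new weights and the new residual. Correcting removes inherited error once it is large enough to be seen. The dictionary records the directions in which such error may lie.

Let $\gamma=(npT)^{-2}$ and $\mathcal W_t=\{w\in(\gamma\mathbb Z)^{t-1}:\|w\|_0\le K,\ \|w\|_1\le L\}$. Then $\log|\mathcal W_t|\le4K\ell$. To *add* a vector to $\mathcal A$ means to add its normalization, if the vector is nonzero.

> **Algorithm 1 (Sequential PTL).** Start with $\mathcal A=\{\sqrt s\,\mathbf 1_j:j\le p\}$. For $t=1,\dots,T$:
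>
> *Step 1.* Average three disjoint groups of $\lfloor n/6\rfloor$ scores of task $t$ to obtain $Z,Z',Z''$.
>
> *Step 2.* Let $\mathcal C_t=\{\sum_{k<t}w_kb_k:w\in\mathcal W_t\}$ and $\bar b_t=\mathrm{Profile}(\mathcal C_t;Z,Z')$. Add $\mathrm{tail}(\bar b_t-c)$ to $\mathcal A$ for every $c\in\mathcal C_t$.
>
> *Step 3.* Let $b_t=\mathrm{Correct}(\bar b_t;Z'')$. Add $b_t-\bar b_t$ to $\mathcal A$.
>
> *Step 4.* Output $\hat\beta_t^{\rm seq}=\Pi b_t$.

The running time is $(npT)^{O(K)}$.

### 2.3. The Toppling Estimator

Now let $L\le1$. Take a strictly lower triangular matrix $W=(w_{tk})$ whose rows have $\ell_1$ norm at most one, a vector $\nu\in\mathbb R^T$, and capacities $\kappa_k\ge0$. To *topple* $\nu$, compute for $k=T,\dots,1$
$$a_k=\nu_k+\sum_{t>k}o_tw_{tk},\qquad \nu'_k=\mathrm{sign}(a_k)\min(|a_k|,\kappa_k),\qquad o_k=a_k-\nu_k'. \tag{2.2}$$
Each task keeps as much mass as its capacity allows, and sends the overflow $o_k$ to its parents.

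**Proposition 1.** *Toppling has the following properties.*

*(a) $\|\nu'\|_1\le\|\nu\|_1$ and $\|o\|_\infty\le\|\nu\|_1$.*

*(b) $|\nu'_k|\le\kappa_k$, with equality whenever $o_k\neq0$.*

*(c) $B\nu=B\nu'+\sum_to_t(\beta_t-\sum_kw_{tk}\beta_k)$.*

*(d) Suppose each row of $W$ ranges over at most $H$ values, and $\|o\|_0\le m$ for all these $W$. Then $(\nu',o)$ takes at most $H^m$ values.*

To see the use of this, take the true weights, $\|\nu\|_1\le1$, and all capacities equal to $1/m$. At most $m$ tasks overflow, so $B\nu-B\nu'$ is $ms$-sparse. Meanwhile $B\nu'$ has an $mn$-sketch. Thus each doubling of $m$ should cost $O(r)$.

By (d), searching over the unknown weights has a cost of the same order. In the algorithm, a vector $u$ records how much of each task's sample has been spent, so that no observation is used twice along a branch.

> **Algorithm 2 (Toppled PTL for target $t$).** Let $I=\lceil2\log_2\Gamma\rceil$.
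>
> *Step 1.* Run Algorithm 1. Keep $b_1,\dots,b_T$ and $\mathcal A$, and set aside the observations used.
>
> *Step 2.* Grow a tree whose root, at level 0, is $(\nu,u)=(\mathbf 1_t,\mathbf 1_t)$. At a node $(\nu,u)$ of level $i<I$, topple $\nu$ with capacities $2^{-(i+1)}(1-u_k)$ under every $W$ with rows in $\mathcal W_1,\dots,\mathcal W_T$. Each distinct result $\nu'$ gives a child $(\nu',u')$, where $u'_k=u_k+2^{i+1}|\nu'_k|$.
>
> *Step 3.* At a node of level $i$, let $n_k=\lceil2^i|\nu_k|n/8\rceil$. From each task $k$, take the first $2n_k$ remaining observations not assigned to an ancestor of the node, and split them into two equal groups. Form $Z=\sum_k\nu_k\bar U_k$ from the mean scores of the first groups, and $Z'$ from the second groups.
>
> *Step 4.* At level $I$, set $\hat V=\mathrm{Correct}(\sum_k\nu_kb_k;Z)$. At any other node, set $\hat V=\mathrm{Profile}(\mathcal C;Z,Z')$, where $\mathcal C$ collects the values $\hat V$ of its children. Output $\hat\beta_t^{\rm top}=\Pi\hat V_{\rm root}$.

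The tree and the allocation of observations do not depend on the data. Appendix D verifies that Step 3 never runs out of observations.

## 3. STATISTICAL PROPERTIES

### 3.1. Statistical Consistency

We measure the error of the worst individual target,
$$\mathcal R(\hat\beta)=\sup_{B\in\Theta}\ \max_{t\le T}\ E\|\hat\beta_t-\beta_t\|^2 .$$
The following conditions are used.

- **(C1) (Sub-Gaussian Design and Noise)** The error $\varepsilon_{ti}$ has mean zero and is independent of $X_{ti}$. Both have sub-Gaussian norm at most $C_0$, and $\lambda_{\min}(\Sigma_t)\ge1/C_0$.
- **(C2) (Sample Size)** $r\le c_0$ for a sufficiently small constant $c_0$.
- **(C3) (Known Covariances)** The matrices $\Sigma_t$ are known.

Condition (C1) allows the covariate distribution to change from task to task. Condition (C2) asks only for enough data to learn one generation. Condition (C3) idealizes the situation where unlabeled covariates are plentiful, and it is dropped in Theorem 3.

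**Theorem 1.** *Assume (C1)–(C3). Then $\mathcal R(\hat\beta^{\rm seq})\lesssim\Gamma r$.*

The proof is in Appendix C. At $L=1$ the bound is linear in $D$. Our main result replaces this factor by its logarithm.

**Theorem 2.** *Assume (C1)–(C3) and $L\le1$. Then*
$$\mathcal R(\hat\beta^{\rm top})\lesssim\frac{(K+s)\log(npT)}{n}\,\log(e\Gamma).$$

The proof is in Appendix D. Since $\Gamma\le T$, each task is consistently estimated once $n\gg(K+s)\log^2(npT)$. This holds whatever the depth, and however dense $\beta_t$ may be.

Algorithm 2 is expensive only because it searches over the weights. If they are known, we may take $\mathcal W_t=\{w_t\}$, and the tree becomes a single branch.

**Corollary 1.** *If the weights are known, Theorems 1 and 2 hold with $K+s$ replaced by $s$, for estimators whose running time is polynomial for every $K$.*

We next remove the knowledge of the covariances.

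**Theorem 3.** *Assume (C1), (C2) and $L\le1$. There is an estimator that uses neither the weights nor the $\Sigma_t$ and satisfies $\mathcal R(\hat\beta)\le r\exp(C\sqrt{\log T})$.*

The proof is in Appendix E. The additional factor is $T^{o(1)}$, even when $D=T$.

### 3.2. Minimax Lower Bound

For the lower bounds, let $X_{ti}\sim N(0,I_p)$ and $\varepsilon_{ti}\sim N(0,1)$.

**Theorem 4.** *Assume $(2L+4)s\Gamma\le\sqrt p$. The following bounds hold for every estimator, even one that knows the weights.*

*(a) If $L\le1$, then $\mathcal R(\hat\beta)\ge c\min\{1,\ \log(e\Gamma)\,s\log p/n\}$ for an absolute constant $c>0$.*

*(b) If $1<L<K$ and $T\ge(2L+3)\Gamma$, then $\mathcal R(\hat\beta)\ge c_L\min\{1,\ \Gamma s\log p/n\}$, where $c_L>0$ depends only on $L$.*

The proof is in Appendix F. Suppose also that $K\lesssim s$ and $\log(nT)\lesssim\log p$. Theorems 1, 2 and 4 then identify the minimax risk for each fixed $L$. In every case the rate is capped at one, which bounds the risk of the zero estimator.

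**Case 1.** If $L<1$, the rate is $s\log p/n$. Depth has no effect.

**Case 2.** If $L=1$, the rate is $\log(eD)\,s\log p/n$. Not knowing the parents and weights costs only a constant factor.

**Case 3.** If $L>1$, the rate is $L^Ds\log p/n$. Exponential accumulation cannot be avoided, and Algorithm 1 attains the correct exponent.

One comparison with Lin et al. (2024) needs comment. For $D=2$ and weights of bounded Euclidean norm, Theorem 1 gives $\sqrt K\,r$. When $K\to\infty$ with $K\le s$, this is smaller than the term $Ks\log p/n$ in their Theorem 2 at equal sample sizes. Their argument perturbs one source at a time, so it yields the largest source term and not the sum. The constant in their bound must therefore depend on $K$.

### 3.3. Computational Lower Bound

In Case 2, the two algorithms differ by a factor $D/\log(eD)$. We show that this gap is essentially unavoidable under the following form of the planted clique conjecture.

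- **(PC)** No randomized polynomial-time test distinguishes the random graph $G(M,1/2)$ from the same graph with a clique planted on $\lfloor M^{1/3}\rfloor$ uniformly chosen vertices, with both error probabilities tending to zero.

**Theorem 5.** *Assume (PC), and let $L=1$ and $K\ge1$. Let $n,p,T,s,D$ be efficiently computable functions of $M$ such that, for some constant $A$,*
$$M\le n,p,T\le M^A,\qquad s\ge\log^2M,\qquad sD\le M^{1/3}.$$
*Then no randomized polynomial-time estimator satisfies $\mathcal R(\hat\beta)=o\{Ds/(n\log M)\}$.*

The proof is in Appendix G. For fixed $K$, Theorem 1 gives $O(Ds\log M/n)$ in polynomial time, so the two bounds agree up to $\log^2M$. In the hard instances each task has at most one parent, with weight one. By Corollary 1, the whole difficulty lies in not knowing which task that parent is.

## 4. CONCLUDING REMARKS

The approximate-linear assumption can be used repeatedly, and the total weight $L=1$ separates logarithmic from exponential accumulation of error. At this boundary, a record of where each task came from does not change the minimax rate. It does improve the polynomial-time rate by a factor of nearly $D$, assuming (PC).

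Three questions remain. First, our sharp rates use known covariances, and we do not know whether the factor in Theorem 3 can be made logarithmic. Second, the polynomial-time rate is open when short lists of candidate parents are given but the weights are not. Third, our bounds need not match when $L$ decreases to one as $D$ grows.

## REFERENCES

Balcan, M.-F., Blum, A., and Vempala, S. (2015), "Efficient representations for lifelong learning and autoencoding," *COLT*.

Bastani, H. (2021), "Predicting with proxies: transfer learning in high dimension," *Management Science*, 67.

Berthet, Q. and Rigollet, P. (2013), "Complexity theoretic lower bounds for sparse principal component detection," *COLT*.

Bhaskar, B. N., Tang, G., and Recht, B. (2013), "Atomic norm denoising with applications to line spectral estimation," *IEEE Transactions on Signal Processing*, 61.

Campagne, E., Amara-Ouali, Y., Goude, Y., Mougeot, M., and Kalogeratos, A. (2026), "Cascaded transfer: learning many tasks under budget constraints," arXiv:2601.21513.

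Cao, X., Liu, W., and Vempala, S. (2022), "Provable lifelong learning of representations," *AISTATS*.

Chakraborty, A. and Maity, S. (2026), "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471.

Dai, D., Rigollet, P., and Zhang, T. (2012), "Deviation optimal learning using greedy Q-aggregation," *Annals of Statistics*, 40.

Donoho, D. L. and Johnstone, I. M. (1994), "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 81.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2023), "Feature adaptation for sparse linear regression," arXiv:2305.16892.

Kumar, A., Ma, T., and Liang, P. (2020), "Understanding self-training for gradual domain adaptation," *ICML*.

Levine, L. and Peres, Y. (2009), "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, 30.

Li, S., Cai, T. T., and Li, H. (2022), "Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality," *Journal of the Royal Statistical Society, Series B*, 84.

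Lin, Z., Zhao, J., Wang, F., and Wang, H. (2024), "Profiled transfer learning for high dimensional linear model," arXiv:2406.00701.

Ma, Z. and Wu, Y. (2015), "Computational barriers in minimax submatrix detection," *Annals of Statistics*, 43.

Richards, D., Negahban, S., and Rebeschini, P. (2021), "Distributed machine learning with sparse heterogeneous data," *NeurIPS*.

Tripuraneni, N., Jin, C., and Jordan, M. I. (2021), "Provable meta-learning of linear representations," *ICML*.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, H., Li, B., and Zhao, H. (2022), "Understanding gradual domain adaptation: improved analysis, optimal path and beyond," *ICML*.

## Appendix A. Proof of Proposition 1

The numbers $\nu'_k$ and $o_k$ never have opposite signs, so
$$|\nu_k'|+|o_k|=|a_k|\le|\nu_k|+\sum_{t>k}|o_t||w_{tk}|.$$
Sum over $k\ge j$ and use $\|w_t\|_1\le1$. The terms $|o_t|$ with $t>j$ cancel, leaving $|o_j|+\sum_{k\ge j}|\nu'_k|\le\|\nu\|_1$. This proves (a).

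Part (b) is immediate from (2.2). So is the identity $\nu-\nu'=o-W^\top o$, which gives (c) after multiplication by $B$.

For (d), note that the procedure reads row $w_t$ only when $o_t\ne0$. The index of the next row to be read is determined by the rows already read. The output is therefore determined by a sequence of at most $m$ choices, each among at most $H$ values. ∎

## Appendix B. Some Useful Lemmas

By (C1) and $\|\beta_t\|\le1$, the variable $g^\top U_{ti}$ is a product of two sub-Gaussian variables. It has sub-exponential norm $O(\|g\|)$. The coefficients of an $N$-sketch satisfy $\sum a_{ti}^2\le1/N$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) therefore gives a constant $C_1$ such that, for fixed $g$ and $0<x\le N$,
$$P\big\{|\langle g,Z-\theta\rangle|>C_1\|g\|(x/N)^{1/2}\big\}\le2e^{-x}. \tag{B.1}$$

**Lemma 1 (Profiling).** *Let $Z,Z'$ be independent $N$-sketches of $\theta$, and let $\mathcal C$ be fixed with $\log|\mathcal C|+5\ell\le N$. Suppose $\theta=c+\delta+e$, where $c\in\mathcal C$, $\|\delta\|_0\le s'$ and $s'\ge1$. With probability at least $1-4e^{-4\ell}$, the vector $b=\mathrm{Profile}(\mathcal C;Z,Z')$ satisfies*
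$$\|b-\theta\|^2+\tfrac18\|b-c-\delta\|^2\le\|e\|^2+C\,\frac{s'\ell+\log|\mathcal C|}{N}.$$

The coefficient one in front of $\|e\|^2$ is what allows the lemma to be iterated.

*Proof. Step 1.* By (B.1), $\|Z-\theta\|_\infty\le\lambda$ with probability at least $1-2e^{-4\ell}$. Put $v=\theta-c$ and $\hat v=b_c-c$. On this event, $\hat v_j$ lies between $0$ and $v_j$, and $|\hat v_j-v_j|\le2\lambda$.

If $\delta_j=0$, then $(\hat v_j-v_j)^2+\hat v_j^2\le v_j^2=e_j^2$. Otherwise, $(\hat v_j-v_j)^2+\frac12(\hat v_j-\delta_j)^2\le8\lambda^2+e_j^2$. Summing over $j$ gives
$$\|b_c-\theta\|^2+\tfrac12\|b_c-c-\delta\|^2\le\|e\|^2+8s'\lambda^2. \tag{B.2}$$

*Step 2.* The function $Q(\pi)$ equals $\|b_\pi\|^2$ plus an affine function of $\pi$. Comparing its minimizer with the point mass at $c$, first-order optimality gives
$$2\|Z'-b_c\|^2\ge Q(\hat\pi)+\|b-b_c\|^2=2\|Z'-b\|^2+V,\qquad V=\sum_{c'}\hat\pi_{c'}\|b_{c'}-b_c\|^2 .$$
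Expanding the squares around $\theta$, we obtain
$$\|b-\theta\|^2\le\|b_c-\theta\|^2+2\langle Z'-\theta,b-b_c\rangle-V/2.$$
Let $\eta=C_1\{(\log|\mathcal C|+4\ell)/N\}^{1/2}$. Condition on $Z$ and apply (B.1) to all vectors $b_{c'}-b_c$. With probability at least $1-2e^{-4\ell}$, the middle term on the right is at most $2\eta\sqrt V\le4\eta^2+V/4$. Since $V\ge\|b-b_c\|^2$,
$$\|b-\theta\|^2+\tfrac14\|b-b_c\|^2\le\|b_c-\theta\|^2+4\eta^2.$$
Add (B.2), and use $\|b-c-\delta\|^2\le2\|b-b_c\|^2+2\|b_c-c-\delta\|^2$. ∎

**Lemma 2 (Correcting).** *Let $Z$ be an $N$-sketch of $\theta$ with $N\ge9K\ell$. Fix $b$ and a dictionary with at most $e^{5K\ell}$ added unit vectors. With probability at least $1-4e^{-4\ell}$, the vector $b^+=\mathrm{Correct}(b;Z)$ satisfies*
$$\|\theta-b^+\|^2+\|b^+-b\|^2\le\|\theta-b\|^2,\qquad \|\theta-b^+\|^2\le2\tau\|\theta-b\|_{\mathcal A}.$$

*Proof.* Let $\xi=Z-\theta$. Apply (B.1) with $x=5\ell$ to the coordinate vectors, and with $x=9K\ell$ to the added vectors. With the stated probability, $|\langle\xi,v\rangle|\le\tau\|v\|_{\mathcal A}$ for all $v$.

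Put $g=b^+-b$ and $R=Z-b^+$. The optimality conditions say that $|\langle R,v\rangle|\le\tau\|v\|_{\mathcal A}$ for all $v$, and $\langle R,g\rangle=\tau\|g\|_{\mathcal A}$. As $\theta-b^+=R-\xi$, we get $\langle\theta-b^+,g\rangle\ge0$. This gives the first claim. It also gives
$$\|\theta-b^+\|^2\le\langle R-\xi,\theta-b\rangle\le2\tau\|\theta-b\|_{\mathcal A}.\qquad∎$$

**Lemma 3 (Short Representations).** *If $\mathrm{tail}(v)$ has been added to $\mathcal A$, then $\|v-\delta\|_{\mathcal A}\le4\|v-\delta\|$ for every $s$-sparse $\delta$.*

*Proof.* Put $x=v-\delta$. The best $s$-sparse approximation of $v$ has error $\|\mathrm{tail}(v)\|$, so $\|\mathrm{tail}(v)\|\le\|x\|$. The vector $x-\mathrm{tail}(v)$ is $2s$-sparse and has norm at most $2\|x\|$. Its $\ell_1$ norm is thus at most $2\sqrt{2s}\,\|x\|$. Hence $\|x\|_{\mathcal A}\le(1+2\sqrt2)\|x\|$. ∎

## Appendix C. Proof of Theorem 1

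We show that, with probability at least $1-8Te^{-4\ell}$,
$$\max_t\|\beta_t-b_t\|^2\lesssim\Gamma r,\qquad \max_t\|\beta_t-b_t\|_{\mathcal A}\lesssim\Gamma\sqrt r. \tag{C.1}$$
This implies the theorem. Projection does not increase the error, the projected loss is always at most 4, and $Te^{-4\ell}\le r$.

*Step 1: rounding.* Round the entries of $w_t$ toward zero to obtain $w_t^\circ\in\mathcal W_t$. Then
$$\beta_t=\sum_kw^\circ_{tk}\beta_k+\delta_t+\rho_t,\qquad\|\rho_t\|\le T\gamma. \tag{C.2}$$
In particular, $\|\rho_t\|_{\mathcal A}\le\sqrt r$ and $(1+T)\|\rho_t\|^2\le r$. Put $e_k=\beta_k-b_k$ and $c_t=\sum_kw^\circ_{tk}b_k\in\mathcal C_t$. We have
$$\beta_t=c_t+\delta_t+\tilde e_t,\qquad \tilde e_t=\sum_kw_{tk}^\circ e_k+\rho_t.$$
At most $T(e^{4K\ell}+1)\le e^{5K\ell}$ vectors are ever added to $\mathcal A$. By (C2), Lemmas 1 and 2 apply at every task, conditionally on the data used earlier. We work on the event that all their conclusions hold. Note that $\|\cdot\|_{\mathcal A}$ can only decrease as the dictionary grows.

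*Step 2: one generation.* Let $x_t=\bar b_t-c_t-\delta_t$ and $g_t=b_t-\bar b_t$. Then $\beta_t-\bar b_t=\tilde e_t-x_t$ and $e_t=\tilde e_t-x_t-g_t$. Define
$$E_t=\frac{\|e_t\|^2}{r},\qquad\Delta_t=\frac{\|x_t\|^2/8+\|g_t\|^2}{r},\qquad A_t=\sum_k|w_{tk}^\circ|A_k+1+12\sqrt{\Delta_t}.$$
By the Cauchy–Schwarz inequality, $4\|x_t\|+\|g_t\|\le12\sqrt{r\Delta_t}$. Lemma 3 and induction on $t$ now give two bounds:

- $\|\beta_t-\bar b_t\|_{\mathcal A}\le A_t\sqrt r$, for the dictionary used to correct task $t$;
- $\|e_t\|_{\mathcal A}\le A_t\sqrt r$, once $g_t$ has been added.

Let $\bar L=\max(L,1)(1+1/T)$. Then
$$\|\tilde e_t\|^2\le(1+1/T)\Big\|\sum_kw^\circ_{tk}e_k\Big\|^2+(1+T)\|\rho_t\|^2\le r\Big(\bar L\sum_k|w_{tk}^\circ|E_k+1\Big).$$
Lemmas 1 and 2 therefore give a constant $C_2$ such that
$$E_t+\Delta_t\le\bar L\sum_k|w^\circ_{tk}|E_k+C_2,\qquad E_t\le C_2A_t. \tag{C.3}$$

*Step 3: all generations.* Put $\alpha_d=\bar L^{-d/2}$ and
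$$\Phi_d=\max\{A_t+\alpha_dE_t:\mathrm{depth}(t)\le d\}.$$
By (C.3), $\Phi_1\lesssim1$. Let $d\ge2$ and $\mathrm{depth}(t)\le d$. Use $12\sqrt{\Delta_t}\le36/\alpha_d+\alpha_d\Delta_t$, the first part of (C.3), and $\alpha_d\bar L=\alpha_{d-2}$. This gives
$$A_t+\alpha_dE_t\le\sum_k|w_{tk}^\circ|(A_k+\alpha_{d-2}E_k)+(37+C_2)/\alpha_d.$$
Every parent $k$ has depth at most $d-1$, and $E_k\le C_2A_k\le C_2\Phi_{d-1}$. Hence
$$\Phi_d\le L\{1+C_2(\alpha_{d-2}-\alpha_{d-1})\}\Phi_{d-1}+(37+C_2)/\alpha_d.$$
The differences $\alpha_{d-2}-\alpha_{d-1}$ are nonnegative and sum to at most one. The product of the factors in braces is thus at most $e^{C_2}$. Since $(1+1/T)^D\le e$, we obtain
$$\Phi_D\lesssim L^{D-1}+\sum_{d=2}^DL^{D-d}\max(L,1)^{d/2}.$$
For $L\le1$ the right side equals $\Gamma$. For $L>1$ the sum is at most $\sum_{d=2}^DL^{D-\lfloor d/2\rfloor}\le2\Gamma$. So $A_t\lesssim\Gamma$ and $E_t\le C_2A_t\lesssim\Gamma$ for all $t$, which proves (C.1). ∎

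## Appendix D. Proof of Theorem 2 and Corollary 1

*Step 1: the tree.* Consider any branch $\nu^{(0)},\dots,\nu^{(I)}$. By Proposition 1(a), $\|\nu^{(i)}\|_1\le1$. At level $i$ we have $u_k=\sum_{j\le i}2^j|\nu_k^{(j)}|$. The choice of capacities ensures $u_k\le1$, and also $\|u\|_1<2^{i+1}$.

If task $k$ overflows between levels $i$ and $i+1$, then $u'_k=1$ by Proposition 1(b). Hence
$$\|o\|_0\le\|u'\|_1<2^{i+2}. \tag{D.1}$$
By Proposition 1(d), a node of level $i$ has at most $\exp(2^{i+4}K\ell)$ children.

*Step 2: the samples.* Along a branch, task $k$ supplies at most $nu_k/4+2(I+1)$ observations, where $u$ is taken at the leaf. Since $I+1\lesssim\ell$, Condition (C2) makes this at most $n/2$. At least that many remain after Algorithm 1.

At a node of level $i$, each score has coefficient at most $8/(2^in)$ in absolute value. So $Z$ and $Z'$ are independent $N_i$-sketches of $B\nu$, with $N_i=2^in/8$. No descendant of the node uses their observations, and neither does Algorithm 1. The sketches are therefore independent of the values $\hat V$ of all the children.

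*Step 3: the true branch.* Follow the nonrandom branch obtained by always toppling with the rounded true weights $w^\circ$. Let $\hat V_i$ be the estimate at its level-$i$ node, and let $\epsilon_i=\|\hat V_i-B\nu^{(i)}\|$.

At level $I$, (C.1) gives $\|\sum_k\nu^{(I)}_k(\beta_k-b_k)\|_{\mathcal A}\lesssim\Gamma\sqrt r$. Since $2^I\ge\Gamma^2$, the penalty at this level is $\tau\lesssim\sqrt r/\Gamma$. Lemma 2 yields $\epsilon_I^2\lesssim r$.

For $i<I$, Proposition 1(c) and (C.2) give
$$B\nu^{(i)}=\hat V_{i+1}+\sum_ko_k\delta_k+\Big\{B\nu^{(i+1)}-\hat V_{i+1}+\sum_ko_k\rho_k\Big\}.$$
The first term belongs to $\mathcal C$. The second is $2^{i+2}s$-sparse by (D.1). The third has norm at most $\epsilon_{i+1}+(np)^{-2}$, because $\|o\|_\infty\le1$.

Apply Lemma 1 conditionally on $\mathcal C$. Its size condition holds by Step 1 and (C2). Its remainder is at most $C2^i(K+s)\ell/N_i\lesssim r$. Consequently,
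$$\epsilon_i^2\le\{\epsilon_{i+1}+(np)^{-2}\}^2+Cr\le\Big(1+\frac1{I+1}\Big)\epsilon_{i+1}^2+C'r.$$
Iterating gives $\epsilon_0^2\lesssim(I+1)r\lesssim r\log(e\Gamma)$.

The events used have total failure probability at most $8(T+I+1)e^{-4\ell}\lesssim r$. The projected loss is at most 4, so Theorem 2 follows.

For Corollary 1, take $\mathcal W_t=\{w_t\}$. Then $\rho_t=0$, and every counting bound holds with $K$ replaced by one. Run both algorithms with this replacement. The dictionary has at most $p+2T$ elements and the tree has $I+1$ nodes, so the running time is polynomial. ∎

## Appendix E. Proof of Theorem 3

Without the covariances we cannot form sketches. We instead estimate all tasks jointly, in the weighted norm $\|F\|_\nu^2=\sum_k\nu_k\|F_k\|^2$, where $F_k$ is column $k$ of $F$.

**Lemma 4 (Selection).** *Let $\nu\ge0$ satisfy $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le1/m$. Let $\mathcal F$ be a fixed finite set of $p\times T$ matrices with columns of norm at most 2. Given $n'$ observations per task, let $\hat F$ minimize $\sum_k\nu_k\sum_i(Y_{ki}-X_{ki}^\top F_k)^2$ over $\mathcal F$. Then*
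$$E\|\hat F-B\|_\nu^2\lesssim\min_{F\in\mathcal F}\|F-B\|_\nu^2+\frac{\log|\mathcal F|}{mn'}.$$

*Proof.* For $v=F_k-\beta_k$, put $\zeta_{ki}=(X_{ki}^\top v)^2-2\varepsilon_{ki}X_{ki}^\top v$. Its mean lies between $\|v\|^2/C_0$ and $C\|v\|^2$. Its sub-exponential norm is $O(\|v\|)$, since $\|v\|\le3$. Hence there is $c_1>0$ such that
$$Ee^{-a\zeta_{ki}}\le e^{-a\|v\|^2/(2C_0)}\qquad(0\le a\le c_1).$$
Let $S(F)=\sum_k(\nu_k/n')\sum_i\zeta_{ki}$. Taking $a=c_1m\nu_k$ and using independence,
$$E\exp\Big[c_1mn'\Big\{\frac{\|F-B\|_\nu^2}{2C_0}-S(F)\Big\}\Big]\le1.$$
Sum over $\mathcal F$ and apply Jensen's inequality to get
$$\frac{E\|\hat F-B\|_\nu^2}{2C_0}\le ES(\hat F)+\frac{\log|\mathcal F|}{c_1mn'}.$$
Finally, $ES(\hat F)\le ES(F)\lesssim\|F-B\|_\nu^2$ for every $F\in\mathcal F$. ∎

*Step 1: the estimator.* A *recipe* assigns to each task $k$ a weight vector in $\mathcal W_k$ and an $s$-sparse residual in $(\gamma\mathbb Z)^p$ of norm at most 2. There are at most $e^{C(K+s)\ell}$ choices per task.

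Rounding the true weights and residuals toward zero gives a recipe. Let $B^\circ$ be the matrix it generates through (2.1). Since $L\le1$, induction gives $\|\beta_k^\circ-\beta_k\|\le T(T+p)\gamma\le n^{-2}$.

Let $q=\lceil e^{\sqrt{\log T}}\rceil$ and $J=\lceil\sqrt{\log T}\rceil$, so that $q^J\ge T$. Split each sample into folds $0,\dots,J-1$ of size $\lfloor n/J\rfloor$. For $\nu\ge0$ with $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le q^{-i}$, we define a matrix $\hat B(\nu,i)$ by backward recursion, starting from $\hat B(\cdot,J)=0$.

For each recipe, topple $\nu$ with the weights $|w_{kj}|$ and common capacity $q^{-(i+1)}$. If $i=J-1$, use capacity zero instead. In both cases at most $q^{i+1}$ tasks overflow. Put $f_k=o_k/a_k$, with $f_k=0$ when $o_k=0$. For $k=1,\dots,T$ in turn, let $F_k$ be the projection onto the ball of radius 2 of
$$(1-f_k)\hat B_k(\nu',i+1)+f_k\Big(\sum_{j<k}w_{kj}F_j+\delta_k\Big).$$
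The matrix $F$ depends on the recipe only at the overflowing tasks. As in Proposition 1(d), there are at most $\exp\{Cq^{i+1}(K+s)\ell\}$ such matrices. Let $\hat B(\nu,i)$ be the one selected by Lemma 4 from fold $i$. The estimator of $\beta_t$ is column $t$ of $\hat B(\mathbf 1_t,0)$.

*Step 2: the risk.* Take the rounded true recipe. Put $x_k=\|F_k-\beta_k^\circ\|^2$ and $y_k=\|\hat B_k(\nu',i+1)-\beta_k^\circ\|^2$. Convexity gives $x_k\le(1-f_k)y_k+f_k\sum_j|w_{kj}^\circ|x_j$. Multiplying by $a_k$,
$$a_kx_k\le\nu_k'y_k+o_k\sum_j|w^\circ_{kj}|x_j.$$
Sum over $k$ and substitute $a_k=\nu_k+\sum_jo_j|w_{jk}^\circ|$. The overflow terms cancel, and we obtain
$$\|F-B^\circ\|_\nu^2\le\|\hat B(\nu',i+1)-B^\circ\|_{\nu'}^2.$$

Let $\nu^{(0)}=\mathbf 1_t,\nu^{(1)},\dots,\nu^{(J)}=0$ be the vectors generated by this recipe. Let $R_i=E\|\hat B(\nu^{(i)},i)-B^\circ\|^2_{\nu^{(i)}}$, so that $R_J=0$. Apply Lemma 4 with $m=q^i$, conditionally on the later folds. Since $\|B-B^\circ\|_\nu\le n^{-2}$, it gives $R_i\le CR_{i+1}+CqJr$. Thus $R_0\le(2C)^JqJr\le r\exp(C'\sqrt{\log T})$, which proves the theorem. ∎

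## Appendix F. Proof of Theorem 4

*Step 1: a general bound.* Fix the weights and put $G=(I_T-W)^{-1}$, so that $\beta_t=\sum_vG_{tv}\delta_v$. Let $\delta_v=0$ outside a set $\mathcal V$ with $|\mathcal V|\le(L+2)\Gamma$. Define
$$g_v=\sum_tG_{tv}^2,\qquad H_t=\sum_{v\in\mathcal V}G_{tv}^2/g_v.$$
Give each $v\in\mathcal V$ its own $s$ disjoint blocks of $m=\lfloor p/(s|\mathcal V|)\rfloor$ coordinates. By assumption, $m\ge\sqrt p\ge4$.

In each of these blocks, independently, let $\delta_v$ equal $a_v$ at one uniformly chosen coordinate and zero elsewhere. Here $a_v^2=\omega\log m/(4ng_v)$. Then $\|\beta_t\|^2=\omega H_ts\log m/(4n)$ is nonrandom. Choose the largest $\omega\in(0,1]$ for which all these norms are at most one.

Moving the chosen coordinate within one block of $v$ changes the law of the data by Kullback–Leibler divergence $na_v^2g_v\le(\log m)/4$. Apply Fano's inequality conditionally on the other blocks. Any rule misidentifies the coordinate with probability at least $1-1/4-\log2/\log m\ge1/4$.

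If nearest-point decoding of $\hat\beta_T$ fails in this block, its squared error there is at least $G_{Tv}^2a_v^2/2$. Summing over blocks gives
$$\mathcal R(\hat\beta)\ge\frac{\|\beta_T\|^2}{8}=\frac18\min\Big\{\frac{H_Ts\log m}{4n},\ \frac{H_T}{\max_tH_t}\Big\}. \tag{F.1}$$

*Step 2: $L\le1$.* Let $\mathcal V$ be the last $D'=\lceil\Gamma\rceil\le D$ tasks, arranged in a chain with weight $L$. Put $\sigma_j=\sum_{i=0}^jL^{2i}$. Then $g_{T-j}=\sigma_j$, and
$$\max_tH_t=H_T=\sum_{j<D'}\frac{L^{2j}}{\sigma_j}=1+\sum_{j=1}^{D'-1}\frac{\sigma_j-\sigma_{j-1}}{\sigma_j}\ge1+\frac12\log\sigma_{D'-1}.$$
The inequality uses $\sigma_j\le2\sigma_{j-1}$. Since $L\ge1-1/\Gamma$, we have $\sigma_{D'-1}\ge\frac12\sum_{i<D'}L^i\ge\Gamma/4$. Hence $H_T\gtrsim\log(e\Gamma)$, and (F.1) proves (a).

*Step 3: $L>1$.* Let $k=\lfloor L\rfloor+1\le K$ and $h=\lceil(D-1)\log L/\log k\rceil\le D-1$. Let $\mathcal V$ consist of $k^h$ tasks without parents. Merge them in a complete $k$-ary tree of height $h$, with weight $L/k$ on every edge. Follow its root by $D-1-h$ single-parent steps of weight $L$, ending at task $T$.

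We have $L^{D-1}\le k^h<kL^{D-1}$. The construction therefore uses at most $2k^h+D\le(2L+3)\Gamma$ tasks.

Along the path from $v\in\mathcal V$ to $T$, the coefficient $G_{tv}$ first decreases geometrically from one. It then increases geometrically to $L^{D-1}/k^h\in(1/k,1]$. All $g_v$ are thus equal to a number
$$g\le\{1-(L/k)^2\}^{-1}+(1-L^{-2})^{-1}.$$
It follows that $H_T\ge k^{h-2}/g\ge c_L\Gamma$ and $\max_tH_t\le k^h/g\le k^2H_T$. Now (F.1) proves (b). ∎

## Appendix G. Proof of Theorem 5

Suppose such an estimator exists. We construct a test that contradicts (PC).

*Step 1: blocks.* Among the $M$ vertices, fix $D$ *row blocks* of size $\lceil2M^{2/3}\log M\rceil$ and $D$ *column blocks* of size $\lfloor sM^{2/3}/2\rfloor$, all disjoint. They occupy at most $(1/2+o(1))M$ vertices. Identify the row vertices with tasks, ordered by block, and the column vertices with coordinates.

Suppose a clique is planted. Chernoff bounds for sampling without replacement show that, with probability $1-o(1)$, every row block contains a clique vertex and every column block contains between $s/4$ and $s$ of them. Call such a clique *regular*. Let $S_d$ be the set of clique vertices in the first $d$ column blocks.

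*Step 2: Gaussian entries.* Put $\mu=1/(10\sqrt{\log M})$. Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned to be at most $4\sqrt{\log M}$. For large $M$, we have $\varphi_1\le2\varphi$, and $\varphi_1$ is within $M^{-7}$ of $N(\mu,1)$ in total variation. Thus $\varphi_0=2\varphi-\varphi_1$ is a density. Both can be sampled by rejection.

For a task $t$ in row block $d$ and a vertex $j$ in the first $d$ column blocks, draw $z_{tj}$ from $\varphi_1$ if the edge $tj$ is present, and from $\varphi_0$ otherwise. For every other pair of a task and a column vertex, draw $z_{tj}$ from $\varphi$. A fair random edge produces exactly the density $\varphi$.

Given the clique, the vectors $z_t$ are therefore jointly within $M^{-5}$, in total variation, of independent $N(\theta_t,I)$ vectors. Here $\theta_t=\mu\mathbf 1_{S_d}$ if $t$ is a clique vertex in row block $d$, and $\theta_t=0$ otherwise.

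*Step 3: regression data.* For each task, draw an $n\times p$ standard Gaussian design. Let $X_0$ be its submatrix on the column vertices. It has at most $n$ columns, so $\|X_0\|_{\rm op}\le4\sqrt n$ with probability at least $1-e^{-2n}$. On that event, set
$$Y=\frac{X_0z_t}{4\sqrt n}+\Big(I_n-\frac{X_0X_0^\top}{16n}\Big)^{1/2}\xi,\qquad\xi\sim N(0,I_n).$$
Otherwise set $Y=0$. Up to total variation $o(1)$, the data from all tasks follow the Gaussian regression model with $\beta_t=\theta_t/(4\sqrt n)$, padded with zeros.

For a regular clique this matrix lies in $\Theta$. A clique task in row block $d\ge2$ takes any clique task in block $d-1$ as its only parent, with weight one. Its residual is supported on $S_d\setminus S_{d-1}$ and is $s$-sparse. All other tasks have no parents and are $s$-sparse. The depth is at most $D$, and $\|\beta_t\|^2\le sD/n\le1$.

*Step 4: the test.* Run the estimator. For each task $t$ in the last row block, let $\hat S_t$ be the set of column vertices $j$ with $\hat\beta_{tj}>\mu/(8\sqrt n)$. Declare a planted clique if some $\hat S_t$ has at least $sD/8$ vertices and edge density at least $3/4$.

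The edges between column vertices were not used to generate the data. Without a planted clique, they are independent of every $\hat S_t$. Hoeffding's inequality bounds the probability of a false declaration by $M\exp\{-c(sD)^2\}=o(1)$.

With a regular clique, fix a clique task $t$ in the last row block. Each element of the symmetric difference $\hat S_t\triangle S_D$ contributes at least $\mu^2/(64n)$ to the squared error. The assumed risk bound and Markov's inequality give
$$|\hat S_t\triangle S_D|\le\frac{64n}{\mu^2}\|\hat\beta_t-\beta_t\|^2=o_P(sD),$$
uniformly over regular cliques. The set $S_D$ is a clique with at least $sD/4$ vertices. So $\hat S_t$ passes the test with probability $1-o(1)$.

The test runs in polynomial time and both of its errors tend to zero, contradicting (PC). ∎
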